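# An Inverse-Square Law for Training Data and Learner Capacity in the Skill-Text Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Chang and Hong explained the emergence of skills by an iterative learning process on a random skill-text graph. They asked how the outcome depends on the number of skills that the learner can store. We study this question for a 1-skill learner that stores at most $M$ skills at a time, is told which skill it has to learn, and may forget skills and reread texts. We allow any finite number of classes of skills and any distribution of finite mean for the composition of a text, and we let the number of skills tend to infinity. We prove that making a fraction $1-M^{-3}$ of the skills learnable requires at least $1+(9-o(1))/M^2$ training texts per skill, for every such language and every reading strategy. We construct languages for which $1+(27/2+o(1))/M^2$ texts per skill suffice. With a single class of skills, the excess over one text per skill is at least of order $(\log M)/M$. For the Poisson language of Liao et al. with mean text length $c>e$, we show that the capacity needed to realize emergence at distance $\Delta$ above the threshold is $\Upsilon\log(1/\Delta)+O(1)$, with an explicit constant $\Upsilon$.

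**Index Terms:** Emergence of capabilities, scaling laws, density evolution, pebble games, LT codes.

## I. Introduction

The performance of a large language model depends on both the amount of training data and the size of the model [1], and some abilities appear only beyond a certain scale [2]. Arora and Goyal [3] proposed to study such effects on a bipartite graph that joins each text to the skills it requires.

Liao, Chang and Hong [4] added a learning process to this graph. Their *1-skill learner* acquires a skill from a text when it knows all the other skills in that text. They showed that the testing error drops abruptly when the number $R$ of training texts per skill crosses a threshold. Their learner never forgets, so their scaling law involves the data alone. They leave open the dependence on model size, and suggest measuring it by the *capacity*, the number of skills that can be stored. Nayak and Varshney [5] later introduced model size by making the number of concept nodes in the graph proportional to it. Their learner also retains everything it learns.

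We ask how far the data requirement can be reduced when the capacity $M$ is limited and the language may be chosen freely. A learner that fixes its $M$ skills in advance knows a vanishing fraction of a large language. We therefore treat capacity as working memory: the learner is given a target and may read the training texts in any order, as often as it likes. Our lower bounds then cover every training schedule. Our upper bounds say that almost any skill can be learned on demand.

Without a capacity limit, the answer is known. A text teaches at most one skill, and Luby's soliton distribution [6] allows $R\to1$. Sanghavi [7] studied partial recovery, and Sason and Wiechman [8] bounded the number of decoding iterations near such limits. These works do not address storage. In a linear erasure code, a recovered bit is a sum of received bits and can be accumulated in one register. An abstract learner has no such shortcut, and we know of no earlier bound for it that improves on one text per learned skill by using the capacity.

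Our results are the following. In all of them, the number of skills tends to infinity first.

(i) **Density Evolution with Finite Capacity:** Under a regularity condition satisfied by the Poisson languages of [4], we find the exact fraction $\zeta$ of skills that can be learned with capacity $M$. For finite $M$, it is continuous in $R$.

(ii) **A Lower Bound:** Every language of Section II satisfies
$$R\ \ge\ \zeta+\frac{9\,\big(1-(1-\zeta)^{1/3}\big)^3}{(M+1)^2}.$$

(iii) **A Construction of the Same Order:** For large $M$, there are languages with $\zeta\ge1-M^{-4}$ and $R\le1+(27/2+o(1))/M^2$. This determines the exponent, and the constant up to a factor $3/2$. No language with a single class of skills attains this order.

(iv) **The Capacity Needed for Emergence:** For the single-class Poisson language with $c>e$, we determine up to an additive constant the capacity needed just above the threshold.

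Our learner plays a pebble game. The cost of pebbling a fixed tree, and the argument behind Lemma 2, are due to Paterson and Hewitt [9] and Sethi and Ullman [10]. Recursions that are affine at each level, as ours is, appear in the analysis of Newton's method by Esparza, Kiefer and Luttenberger [11]. The lower bound is in the spirit of the area arguments in [8], [12]. The construction chains soliton distributions in a way that resembles spatial coupling [13]. The constant in (iv) has the same form as an exponent that Montanari and Semerjian [14] derived, by the methods of statistical physics, for energy barriers in diluted spin glasses.

Section II defines the model, and Section III derives the recursion. Sections IV and V contain the lower bounds and the construction. Section VI treats the Poisson language, and Section VII lists open problems. All logarithms are natural.

## II. Semantic Languages and Learners of Finite Capacity

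### A. Sampled Languages

The set of skills $\mathcal S$ is divided into finitely many classes, and class $k$ holds a fraction $\beta_k>0$ of the skills. There are $\lfloor R|\mathcal S|\rfloor$ independent training texts, generated as follows.

**(A1g)** (General degree distribution) With probability $\pi_n$, a text has composition $n=(n_k)$, that is, $n_k$ edges to class $k$ for each $k$. The mean of $\sum_k n_k$ is finite.

**(A2g)** (Uniform connection) The endpoints of the edges are independent, and each is uniform in its class.

The *mass* of a family of texts or edges is its limiting size divided by $|\mathcal S|$. Thus the texts of composition $n$ have mass $R\pi_n$. A text is *pure* if all its skills lie in one class. A language is *regular* if, for every class, the pure texts of every positive length have positive mass.

The *Poisson language* of [4] has one class, and its text lengths are Poisson with mean $c$. It is regular, and so are the multi-class languages of [4] in which every class of skills occurs.

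### B. Learners of Finite Capacity

**Definition 1 (1-Skill Learner with Capacity $M$).** The state of the learner is a set $C$ of at most $M$ stored skills, initially empty. In one step, the learner either discards some skills, or reads a training text with exactly one skill $s\notin C$ and moves to a subset of $C\cup\{s\}$ of size at most $M$. The *level* of a skill is the least $M$ for which some sequence of steps stores it, and is $\infty$ if there is no such $M$.

Let $\zeta(M)$ be the upper limit, as $|\mathcal S|\to\infty$, of the probability that a uniformly chosen skill has level at most $M$.

As in [4], a test text consists of a Poisson($c$) number of uniformly chosen skills. It is *understood* if some sequence of steps stores all of them at once. The limiting probability that it is not understood is the testing error $\epsilon(M)$.

## III. Density Evolution with Finite Capacity

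In this section, we compute $\zeta(M)$. A strategy may range over the whole graph and use its cycles, so we first bound the level of a skill in terms of its neighborhood.

### A. Levels on a Tree

For a list of levels $\ell_1\ge\dots\ge\ell_d$, define its *cost* as
$$\kappa=\max_{1\le j\le d}(\ell_j+j-1),$$
with $\kappa=0$ for the empty list. The list *fits in $m$* if $\kappa\le m$. Equivalently,
$$\text{at most } i \text{ of the levels exceed } m-i,\qquad i=0,1,\dots,m.\tag{1}$$

Suppose that the neighborhood of a skill $s$, explored for $h$ generations of skills, is a tree. For a skill $u$ of generation less than $h$, put
$$\ell(u)=\min_{\text{child texts of }u}\max\{1,\kappa\},\tag{2}$$
where $\kappa$ is the cost of the values $\ell$ at the children of that text, and $\min\emptyset=\infty$. Let $\ell_h^-$ and $\ell_h^+$ be the results when generation $h$ is assigned the values $1$ and $\infty$, respectively.

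The level of $s$ is at most $\ell_h^+(s)$. Indeed, the learner can recursively learn the children of a minimizing text in decreasing order of $\ell_h^+$, keeping those already finished.

For the other direction, fix any sequence of states $C_0=\emptyset,C_1,\dots$ on the whole graph. Let $T_u$ be the set of skills in the subtree rooted at $u$. We prove the following claim by induction from the leaves.

> Suppose that $a<b$, that $C_a\cap T_u=\emptyset$, and that $u\in C_b$. Suppose also that the parent skill of $u$, if there is one, is not stored at any time in $[a,b)$. Then $|C_\tau\cap T_u|\ge\ell_h^-(u)$ for some $\tau\in(a,b]$.

This is clear if $\ell_h^-(u)=1$. Otherwise, we may take $b$ to be the first time after $a$ at which $u$ is stored. The parent skill is absent at time $b-1$, so $u$ is learned from a child text. The children $u_1,u_2,\dots$ of that text, listed in decreasing order of $\ell_h^-$, all lie in $C_{b-1}$. By (2), some $j$ satisfies $\ell_h^-(u_j)+j-1\ge\ell_h^-(u)$.

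Let $a'\in[a,b-1)$ be the last time at which one of $T_{u_1},\dots,T_{u_j}$, say $T_{u_i}$, contains no stored skill. Apply the claim to $u_i$ on $[a',b-1]$. At some time in $(a',b-1]$, the set $T_{u_i}$ contains at least $\ell_h^-(u_j)$ stored skills. At that time, each of the other $j-1$ subtrees contains at least one. This proves the claim.

The last step applies equally to the skills of a test text. We have thus shown the following.

**Lemma 2.** *If the depth-$h$ neighborhood of $s$ is a tree, then the level of $s$ lies between $\ell_h^-(s)$ and $\ell_h^+(s)$. If several skills have disjoint tree neighborhoods, then the capacity needed to store them at once lies between the costs of their values $\ell_h^-$ and $\ell_h^+$.*

### B. The Recursion

We use the standard tree approximation behind density evolution (cf. [15]). For fixed $h$, the depth-$h$ neighborhoods of finitely many random skills converge in total variation to independent branching trees. In such a tree, a class $k$ skill has a Poisson number of child texts of composition $n$, with mean $R\pi_nn_k/\beta_k$, independently for each $n$. The children of such a text have composition $n-e_k$.

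A *profile* is a nondecreasing sequence of vectors $0=z^{(0)}\le z^{(1)}\le\dots\le z^{(M)}\le1$. We interpret $z_k^{(m)}$ as the probability that a class $k$ skill has level at most $m$. With independent levels drawn from $z$, let
$$\Phi_k^{(m)}(z)=\sum_nR\pi_nn_k\,\Pr{}_z\big(\text{a list of composition }n-e_k\text{ fits in }m\big).$$
This function is continuous and nondecreasing in $z$. Write $y(x)=-\log(1-x)$.

On the branching tree, $\ell_h^-$ increases with $h$ and $\ell_h^+$ decreases with $h$. By (2) and Poisson thinning, the profiles of both limits solve
$$\beta_k\,y\big(x_k^{(m)}\big)=\Phi_k^{(m)}(x)\qquad\text{for all }k\text{ and }1\le m\le M.\tag{3}$$

Now assume that the language is regular. Let $x$ solve (3), and let $z$ be a profile that satisfies (3) with "$\le$" in place of "$=$". We show by induction on $m$ that $z^{(m)}\le x^{(m)}$.

Fix $x^{(1)},\dots,x^{(m-1)}$, and regard $\Phi^{(m)}$ as a function of the vector $\delta\ge0$ of probabilities of level exactly $m$. A list that fits in $m$ has at most one entry equal to $m$. This function is therefore affine, with nonnegative coefficients. Hence
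$$\Psi_k(\delta)=1-\exp\big(-\Phi_k^{(m)}/\beta_k\big)-x_k^{(m-1)}$$
is nondecreasing and concave.

Moreover, $\Psi_k(0)>0$ for every $k$. For $m=1$, this follows from the texts of length one. For $m\ge2$, it follows from the pure texts whose $m$ other skills all have level 1, since such a list fits in $m$ but not in $m-1$.

The vector $\delta^*=x^{(m)}-x^{(m-1)}$ is a fixed point of $\Psi$. By the induction hypothesis and monotonicity, $\delta=(z^{(m)}-x^{(m-1)})^+$ satisfies $\delta\le\Psi(\delta)$. Let $s\in[0,1]$ be maximal with $s\delta\le\delta^*$. If $s<1$, then
$$\delta^*\ge\Psi(s\delta)\ge s\delta+(1-s)\Psi(0),$$
which contradicts maximality. Thus $\delta\le\delta^*$, and the induction is complete.

In particular, (3) has only one solution, so the two bounds of Lemma 2 have the same limiting distribution. Uniqueness and compactness also show that the solution is continuous in $R$. We collect these facts in a theorem.

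**Theorem 3.** *For a regular language, (3) has a unique solution $x$, and the following hold.*

*(i) The probability that a class $k$ skill has level at most $M$ converges to $x_k^{(M)}$. Hence $\zeta(M)=\sum_k\beta_kx_k^{(M)}$.*

*(ii) The testing error $\epsilon(M)$ is the probability that a Poisson($c$) number of independent levels with distribution function $\zeta(\cdot)$ do not fit in $M$.*

*(iii) Both $\zeta(M)$ and $\epsilon(M)$ are continuous in $R>0$.*

*(iv) If a profile $z$ satisfies $\beta_ky(z_k^{(m)})\le\Phi_k^{(m)}(z)$ for all $k$ and $1\le m\le M$, then $z\le x$.*

## IV. Lower Bounds on the Number of Training Texts

In this section, we bound $R$ from below. Additional texts never raise a level, and an arbitrarily small mass of them makes a language regular. It therefore suffices to treat regular languages.

### A. Multiple Classes of Skills

The idea is to let each text divide at most one unit of credit among its skills, and then to compute from (3) how much credit the skills receive.

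Give the skills of a text independent levels drawn from $x$, and replace every level above $M$ by $\infty$. Sort the levels as $\ell_1\ge\dots\ge\ell_d$. Let $\kappa_i$ be the larger of 1 and the cost of the list without $\ell_i$. Define
$$\nu(j)=\min\Big\{1,\max\Big\{0,\frac{j+2}{4}\Big\}\Big\},$$
so that $\nu(j)+\nu(-j)=1$. The $i$th skill receives the credit $\gamma_i=\nu(\ell_i-\kappa_i)$ if $\kappa_i\le M$, and $\gamma_i=0$ otherwise. We claim that
$$\sum_i\gamma_i\le1.\tag{4}$$

If $d\le1$ or $\ell_1=\infty$, then at most one skill receives credit. Otherwise, $\kappa_1\ge\ell_2$ and $\kappa_2\ge\ell_1$, which gives $\gamma_1+\gamma_2\le1$. For $i\ge3$, we have
$$\kappa_i\ge\max\{\ell_1,\ \ell_{i-1}+i-2\}.$$
Hence $\gamma_i=0$ for $i\ge4$, and $\gamma_3\le1/4$. Furthermore, $\gamma_3>0$ forces $\ell_2=\ell_3$ and $\ell_1\le\ell_3+1$. In that case $\kappa_1,\kappa_2\ge\ell_3+1$, so that $\gamma_1\le1/2$ and $\gamma_2\le1/4$. This proves (4).

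Now fix a class $k$. Write $q_m=1-x_k^{(m)}$ for $0\le m\le M$, and set $q_{-1}=1$ and $q_{M+1}=q_M$. By (3), the class $k$ edges whose value $\kappa_i$ equals $m$ have mass $\beta_k\log(q_{m-1}/q_m)$. The level at such an edge is independent of the other levels in its text. Its expected credit is therefore $(q_{m-2}+q_{m-1}+q_m+q_{m+1})/4$. Summing (4) over the texts gives $R\ge\sum_k\beta_kW_k$, where
$$
\begin{aligned}
W_k&=\sum_{m=1}^M\frac{q_{m-2}+q_{m-1}+q_m+q_{m+1}}4\,\log\frac{q_{m-1}}{q_m}\\
&=\frac12\sum_{m=0}^M\frac{q_{m-1}+q_{m+1}}2\,\log\frac{q_{m-1}}{q_{m+1}}.
\end{aligned}\tag{5}
$$

For $p\ge q>0$, we have
$$\frac{p+q}2\log\frac pq-(p-q)\ \ge\ \frac94\big(p^{1/3}-q^{1/3}\big)^3.\tag{6}$$
To see this, use homogeneity to set $p=e^u$ and $q=e^{-u}$. The two sides become $2(u\cosh u-\sinh u)$ and $\frac92(\sinh u-3\sinh\frac u3)$. Their coefficients of $u^{2j+1}/(2j+1)!$ are $4j$ and $\frac92(1-9^{-j})$. The first is at least the second for every $j\ge0$.

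Apply (6) to each of the $M+1$ terms in the second line of (5). The differences $q_{m-1}-q_{m+1}$ sum to $2(1-q_M)$, and the differences of the cube roots sum to $2(1-q_M^{1/3})$. By the convexity of the cube,
$$W_k\ \ge\ 1-q_M+\frac{9\,(1-q_M^{1/3})^3}{(M+1)^2}.$$
The right-hand side is convex in $q_M$. Averaging over the classes with Jensen's inequality gives our main lower bound.

**Theorem 4.** *For every language satisfying (A1g) and (A2g) and every $M\ge1$, the fraction $\zeta=\zeta(M)$ satisfies*
$$R\ \ge\ \zeta+\frac{9\,\big(1-(1-\zeta)^{1/3}\big)^3}{(M+1)^2}.$$

### B. A Single Class of Skills

With one class, the bound is much larger. Texts with more than $M+1$ skills are useless to the learner, so let
$$g(x)=\sum_{d\le M+1}R\pi_d\,d\,x^{d-1}.$$
By (1) and (3), the tangent to $g$ at $x^{(m-1)}$ is at least $y$ at both $x^{(m-1)}$ and $x^{(m)}$. Since $g$ and $y$ are convex, it follows that $g\ge y$ on $[0,\zeta]$.

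Suppose that $\zeta\ge1-M^{-3}$ and that $M$ is large. The polynomial $g$ has degree at most $M$ and nonnegative coefficients. Hence $g(x)\ge x^Mg(\zeta)\ge3x^M\log M$ for $x\le\zeta$. On the interval $\frac1{4M}\le1-x\le\frac1{2M}$, this gives $g-y\ge\frac12\log M-\log4$. Finally, $R\ge\int_0^\zeta g$ and $\int_0^\zeta y=1-O(M^{-3}\log M)$. We obtain the following.

**Proposition 5.** *If a language with one class of skills has $\zeta(M)\ge1-M^{-3}$, then*
$$R\ge1+\Big(\frac18-o(1)\Big)\frac{\log M}{M}$$
*as $M\to\infty$, uniformly over the degree distributions.*

## V. Languages That Attain the Inverse-Square Law

In this section, we construct languages with $\zeta(M)\ge1-M^{-4}$ and $R\le1+(27/2+o(1))/M^2$.

In the soliton distribution [6], the texts of length $d+1$ have mass $1/(d(d+1))$. Their total mass is 1, and their edges generate the series $\sum_dx^d/d=y(x)$. The long texts are the obstacle in Proposition 5. We shorten them by introducing small classes in which one skill behaves like a bundle of many ordinary skills. Each new class has its own soliton distribution, whose long texts are shortened by the later classes.

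Fix $\xi>0$ and let $M\to\infty$. Implied constants may depend on $\xi$. We use the following parameters, which are not optimized:
$$Q=\lceil M^{1/2000}\rceil,\qquad B=Q^{100}\sim M^{1/20},\qquad P=B^{15}\sim M^{3/4},\qquad D=\lceil M^{0.9}\rceil.$$
The classes are $k=0,\dots,J$, where $J=6100$ and $\beta_k=\beta_0Q^{-k}$. A class $k$ skill has *weight* $B^k$, and the weight of a text is the sum of the weights of its skills.

### A. The Texts

**(i) A grid of weights.** The *rank* of a positive integer $E$ is the least $i\ge0$ with $E<PB^{i+1}$. We call $E$ a *grid point* if it is divisible by $B^i$ for this $i$.

For $d\ge1$, let $E_{k,d}$ be the result of rounding $(d+1)B^k$ at random, without bias, to a neighboring grid point. If $d+1\le PB$, then $(d+1)B^k$ is already a grid point. Otherwise, the relative change is at most $1/P$, and the result has rank greater than $k$. For a grid point $E$, put
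$$w_k(E)=\beta_k\sum_{d\ge1}\frac{\Pr(E_{k,d}=E)}d$$
if $E$ has rank at most $k+100$, and put $w_k(E)=0$ otherwise. Only $d\le PB^{101}$ contribute, so $\sum_Ew_k(E)=O(\beta_k\log M)$.

**(ii) Short texts of a given weight.** Let $E$ be a grid point of rank $i\le J$. We create texts of weight exactly $E$ whose class $k$ edges have mass $w_k(E)$, for every $k$.

Suppose first that $k>i$ or $k=i=0$. Then $w_k(E)\ne0$ only if $E/B^k$ is an integer below $PB$, and we use pure texts of that length.

The remaining classes are served together. Let $i\ge1$, write $E=aB^i$ with $P\le a<PB$, and set $k_0=\max\{0,i-100\}$. For $k_0\le k\le i$, the indices $d$ that contribute to $w_k(E)$ are of order $aB^{i-k}$, and their probabilities sum to $\Theta(B^{i-k})$. Hence $w_k(E)=\Theta(\beta_k/a)$. Define
$$\mu=\sum_{k=k_0}^i\frac{w_k(E)B^k}E=\Theta\Big(\frac{\beta_i}{a^2}\Big),\qquad \bar n_k=\frac{w_k(E)}\mu=\Theta(aQ^{i-k}).$$
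Then $\sum_{k=k_0}^i\bar n_kB^k=E$.

For $k_0\le k<i$, round the partial sum $\sum_{l=k_0}^k\bar n_lB^l$ without bias to a neighboring multiple $S_k$ of $B^{k+1}$. Set $S_{k_0-1}=0$ and $S_i=E$, and let
$$n_k=(S_k-S_{k-1})/B^k.$$
This is an integer with mean $\bar n_k$. It lies within $B+1$ of $\bar n_k$, so it is positive for large $M$. We include a mass $\mu$ of texts with this random composition. They have weight $E$ and the required edge masses. Their length is $O(PBQ^{100})=O(M^{0.85})$, which is less than $D$.

For grid points of rank greater than $J$, we supply the edge mass $w_k(E)$ by texts of length one. This concerns only the classes $k>6000$, for which $\beta_k\le M^{-3}$.

Unbiased rounding increases the mean of $1/E_{k,d}$ by a factor $1+O(P^{-2})$, and it occurs only for $d\ge P$. The texts created so far therefore have mass at most
$$\sum_k\beta_k\sum_{d\ge1}\frac1d\,\mathbb E\Big[\frac{B^k}{E_{k,d}}\Big]+O\Big(\frac{\log M}{M^3}\Big)=1+O(P^{-3})=1+o(M^{-2}).\tag{7}$$

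**(iii) Generating functions.** Let
$$G_k(t)=\beta_k^{-1}\sum_Ew_k(E)\,t^{E-B^k}.$$
For $0\le t<1$, we have
$$G_k(1)=O(\log M),\qquad G_k(t)\ge\sum_{d\le M^5}\frac{t^{dB^k}}d,\qquad G_0''(t)\le\frac{1+o(1)}{(1-t)^2}.\tag{8}$$
The first bound was noted in step (i). The second is Jensen's inequality, because $E_{k,d}$ has rank at most $k+100$ for $d\le M^5$.

For the third bound, there is $\eta=O(1/P)$ such that $b=E_{0,d}-1$ satisfies $b(b-1)\le(1+\eta)d(d-1)$ and $b-2\ge(1-\eta)(d-2)$ for all $d\ge2$. Thus $G_0''(t)\le(1+\eta)(1-t^{1-\eta})^{-2}$. It remains to use $1-t^{1-\eta}\ge(1-\eta)(1-t)$.

**(iv) A margin.** Let $V$ be the Taylor polynomial at 0 of $(1-t)^{-2/3}$, of degree $L=\lceil\log^6M\rceil$. Its $j$th coefficient is $\Theta((1+j)^{-1/3})$, so
$$V(t)=\Theta\big(\min\{L,(1-t)^{-1}\}^{2/3}\big).\tag{9}$$
Put
$$\alpha(t)=\frac{3(1+\xi)\sqrt{V(t)}}M,\qquad \sigma(t)=\frac{1+\xi}2\,\alpha(t)^2=\sum_{j=0}^L\sigma_jt^j.$$
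For each $j$, add pure class 0 texts of length $j+1$ with mass $\beta_0\sigma_j/(j+1)$. Their total mass is at most
$$\int_0^1\sigma(t)\,dt\le(1+\xi)^3\frac{27}{2M^2}.\tag{10}$$

Also add texts of length one, with mass $\beta_0M^{-5/2}$ in class 0 and mass $\beta_kM^{-2}\log^6M$ in each class $k\ge1$. Finally, add a mass $M^{-3}$ of texts that make the language regular. Since $\sum_{k\ge1}\beta_k=O(1/Q)$, the additions in this paragraph have mass $o(M^{-2})$.

### B. Density Evolution Analysis

We exhibit a profile to which Theorem 3(iv) applies. Let $u$ solve
$$u'=\alpha(1-e^{-u}),\qquad u(0)=0.$$
Set $t_m=1-e^{-u(m)}$ for $m\ge0$ and $t_m=0$ for $m<0$, and define
$$z_k^{(m)}=\min\big\{t_m^{B^k},\ 1-M^{-4}\big\}.$$

The function $u$ reaches $U=\log(M^4B^J)=O(\log M)$ at time
$$\frac M{3(1+\xi)}\int_0^UV(1-e^{-u})^{-1/2}\,du.$$
By (9) and dominated convergence, the integral over $[0,\log L]$ tends to $\int_0^\infty e^{-u/3}du=3$. The rest is $O(UL^{-1/3})=o(1)$. This time is therefore less than $M$ for large $M$, and consequently $z_k^{(M)}=1-M^{-4}$ for all $k$.

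To bound $\Phi_k^{(m)}(z)$, first ignore the cap $1-M^{-4}$. A class $k$ level is then the maximum of $B^k$ independent *atoms*, each with distribution function $m\mapsto t_m$.

Consider a list of at most $D$ skills with total weight $b$. Suppose that all its $b$ atoms are at most $m$ and that the list does not fit in $m$. By (1), there is some $1\le i\le D$ for which at least $i+1$ atoms lie in $(m-i,m]$. A union bound gives
$$\Pr(\text{the list fits in }m)\ \ge\ t_m^b-\sum_{i=1}^D\binom b{i+1}(t_m-t_{m-i})^{i+1}\,t_m^{b-i-1}.$$
Restoring the cap lowers this probability by at most $DM^{-4}$.

Let $G=G_0+\sigma$ if $k=0$, and let $G=G_k$ otherwise. We sum the last bound over the edges described by $G$. The texts of length one in step (ii) always fit, so they contribute at least as much as the terms they replace. These edges thus contribute to $\Phi_k^{(m)}(z)/\beta_k$ at least
$$G(t_m)-\sum_{i=1}^D\frac{G^{(i+1)}(t_m)}{(i+1)!}(t_m-t_{m-i})^{i+1}-O(M^{-3}).\tag{11}$$

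Write $\bar\alpha=\alpha(1)=\Theta(M^{-1}\log^2M)$, and note that $D\bar\alpha\to0$. For $i\le D$, we have $t_m-t_{m-i}\le2i\bar\alpha(1-t_m)$. Since $G$ has nonnegative coefficients, $G^{(j)}(t)(1-t)^j/j!\le G(1)$. The $i$th term of the sum in (11) is therefore at most $G(1)(2i\bar\alpha)^{i+1}$. These bounds decrease geometrically in $i$. The term $i=1$ is $O(M^{-2}\log^5M)$, and all the others together are $O(M^{-3}\log^7M)$.

For $k\ge1$, the texts of length one from step (iv) contribute $M^{-2}\log^6M$, which covers all these losses.

For $k=0$, we bound the term $i=1$ more precisely. Since $\alpha$ is increasing, $u(m)-u(m-1)\le\alpha(t_m)$. By (8),
$$\tfrac12G_0''(t_m)(t_m-t_{m-1})^2\le\tfrac12(1+o(1))\,\alpha(t_m)^2\le\sigma(t_m).$$
The corresponding term for $\sigma$ is $O(\bar\alpha^4)$. The texts of length one contribute $M^{-5/2}$, which covers this and the remaining losses.

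In both cases, $\Phi_k^{(m)}(z)/\beta_k\ge G_k(t_m)+M^{-3}$ for large $M$. By (8) and the cap, $G_k(t_m)\ge y(z_k^{(m)})-e^{-M}$. Theorem 3(iv) now gives $\zeta(M)\ge1-M^{-4}$.

We add the masses in (7) and (10) and recall that $\xi$ is arbitrary. Together with Theorem 4, this proves the scaling law.

**Theorem 6.** *As $M\to\infty$, there are regular languages with a fixed number of classes such that $\zeta(M)\ge1-M^{-4}$ and $R\le1+(27/2+o(1))/M^2$.*

*Consequently, let $R_{\min}(M)$ be the infimum of $R$ over all languages that satisfy (A1g), (A2g) and $\zeta(M)\ge1-M^{-3}$. Then*
$$\frac{9-o(1)}{M^2}\ \le\ R_{\min}(M)-1\ \le\ \frac{27/2+o(1)}{M^2}.$$

## VI. Emergence in the Poisson Language

In this section, we return to the single-class language of [4]. By Theorem 3, its testing error has no jump at any finite capacity. We determine how much capacity is needed to realize the jump found in [4].

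### A. The Testing Error

Let $\rho_m=c(1-\zeta(m))$, so that $\rho_0=c$, and put $\epsilon(0)=1-e^{-c}$. Seen from one of its edges, the other skills of a training text are distributed like the skills of a test text. Hence (3) becomes
$$Y(\rho_m)=cR\,(1-\epsilon(m))\quad(m\ge1),\qquad\text{where }Y(\rho)=\log(c/\rho).\tag{12}$$

Let $X_i$ be the number of skills of a test text with level above $i$. It is Poisson with mean $\rho_i$. The text fits in $m$ if and only if $X_i\le m-i$ for $0\le i\le m$. This condition first fails at $i\ge1$ exactly when $X_{i-1}=X_i=m-i+1$ and the remaining skills fit in $i-1$. Therefore
$$\epsilon(m)=\Pr(X_0>m)+\sum_{i=1}^m\big(1-\epsilon(i-1)\big)\frac{\rho_i^{\,m-i+1}}{(m-i+1)!}.\tag{13}$$
Equations (12) and (13) determine the testing error as a function of both $R$ and the capacity.

### B. The Capacity Near the Threshold

Let $r(\rho)=e^\rho Y(\rho)/c$. The fixed-point equation of [4] is $r(\rho)=R$, and the testing error there is $1-e^{-\rho}$ at the largest solution.

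Assume $c>e$. The derivative $r'$ has the sign of $\rho Y(\rho)-1$, so $r$ has a unique local maximum. It is located at $\rho^*=1/\lambda$, where $\lambda\in(0,1)$ solves $c\lambda e^{-\lambda}=1$. The threshold is
$$R^*=r(\rho^*)=\lambda e^{1/\lambda}/c.$$
There the testing error of [4] jumps from $1-e^{-\rho^*}$ to $1-e^{-\rho_*}$, where $\rho_*<\rho^*$ is the other solution of $r(\rho)=R^*$. Put $\theta=\sqrt{1-\lambda}$, so that $(\log r)''(\rho^*)=-\theta^2$.

Let $R=R^*+\Delta$ with $\Delta\downarrow0$, and write
$$v_m=\rho_m-\rho^*,\qquad d_m=\rho_{m-1}-\rho_m,\qquad h_m=|v_m|+\sqrt\Delta.$$
All the $\rho_m$ lie in $[ce^{-cR},c]$. Taylor's formula gives
$$p_m:=1-\frac{r(\rho_m)}R=\frac{\theta^2v_m^2}2+\frac\Delta{R^*}+O(h_m^3).\tag{14}$$
For $m\ge1$, (12) shows that $p_m$ is the probability that the skills of level at most $m$ in a test text do not fit in $m$. By (1),
$$1-e^{-d_m}(1+d_m)\ \le\ p_m\ \le\ \frac{d_m^2}2+\sum_{i=2}^m\frac{(\rho_{m-i}-\rho_m)^{i+1}}{(i+1)!}.\tag{15}$$
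We proceed in three steps.

**(i) The size of a step.** The left inequality in (15) gives $d_m=O(h_m)$, and hence $h_{m-1}=O(h_m)$. It follows that $\rho_{m-i}-\rho_m\le\min\{c,C^ih_m\}$ for a constant $C$. The sum in (15) is then at most
$$h_m^3\sum_{i\ge2}\frac{C^{3i}c^{i-2}}{(i+1)!}=O(h_m^3).$$
Thus
$$d_m^2=\theta^2v_m^2+2\Delta/R^*+O(h_m^3).\tag{16}$$

**(ii) No scale is skipped.** Consider the inequality
$$Y(\rho)\le cR\,e^{-\rho_{m-1}}(1+\rho_{m-1}-\rho).\tag{17}$$
It holds at $\rho=\rho_m$ by (15), and at $\rho=\rho_{m-1}$ because $p_{m-1}\ge0$. By convexity, it holds between these points.

Take $\rho=\rho_m$ in (17), and use
$$Y(\rho_m)\ge Y(\rho_{m-1})+\frac{d_m}{\rho_{m-1}}+\frac{d_m^2}{2c^2}$$
together with
$$cR\,e^{-\rho_{m-1}}=Y(\rho_{m-1})+O(h_{m-1}^2)=\frac1{\rho_{m-1}}+O(h_{m-1}).$$
We obtain $d_m^2=O(h_{m-1}d_m+h_{m-1}^2)$, so $h_m=O(h_{m-1})$. Thus $h_m$ changes by a bounded factor at each step.

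If $v_m\le0<v_{m-1}$, then (17) at $\rho=\rho^*$ gives $R^*/R\le e^{-v_{m-1}}(1+v_{m-1})$. Hence $v_m$ changes sign only when $h_m=O(\sqrt\Delta)$.

**(iii) Counting the steps.** Fix a target error $\epsilon_0$ strictly inside the jump. By (12), the condition $\epsilon(m)\le\epsilon_0$ is equivalent to
$$\rho_m\le\rho':=c\,e^{-cR(1-\epsilon_0)},$$
and $\rho'$ tends to a point of $(\rho_*,\rho^*)$. Fix a large constant $A$ with $\rho^*-2/A>\rho'$. We count the indices $m$ with $\rho_m>\rho'$ in three ranges.

First, suppose that $|v_m|>1/A$. Then $p_m$ is at least some constant $\eta>0$. For any integer $1\le I\le m$, a list of at most $I$ levels, each at most $m-I$, fits in $m$. Hence
$$p_m\le\Pr(X_0>I)+\rho_{m-I}-\rho_m.$$
Choose $I$ with $\Pr(X_0>I)<\eta/2$. Since $\sum_{m\ge I}(\rho_{m-I}-\rho_m)\le Ic$, this range contains $O(1)$ indices.

Second, suppose that $|v_m|<A\sqrt\Delta$. Then $d_m=\Theta(\sqrt\Delta)$ by (16), so this range also contains $O(1)$ indices.

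In the remaining range, (16) gives
$$\frac{v_{m-1}}{v_m}=1+\theta\,\mathrm{sgn}(v_m)+O\Big(|v_m|+\frac\Delta{v_m^2}\Big).$$
For large $A$, the sequence $|v_m|$ therefore varies geometrically on each side of zero, and the error terms sum to $O(1)$. By step (ii), it falls from order 1 to order $\sqrt\Delta$ while $v_m>0$, and returns to order 1 while $v_m<0$. Taking logarithms gives the number of indices on each side, and hence the following theorem.

**Theorem 7.** *Consider the Poisson language with $c>e$, and fix $\epsilon_0\in(1-e^{-\rho_*},\,1-e^{-\rho^*})$. For $R=R^*+\Delta$ and $\Delta\downarrow0$, the least capacity $M$ with $\epsilon(M)\le\epsilon_0$ is $\Upsilon\log(1/\Delta)+O(1)$, where*
$$\Upsilon=\frac1{2\log(1+\theta)}+\frac1{2\log\big(1/(1-\theta)\big)}.$$

Equivalently, a learner of large capacity $M$ needs $R^*+\Theta(e^{-M/\Upsilon})$ texts per skill to reach the error $\epsilon_0$. The table lists the constants for the values $c>e$ plotted in [4].

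| $c$ | $R^*$ | $\lambda$ | $\Upsilon$ |
|---|---|---|---|
| 3 | 1.04 | 0.619 | 1.56 |
| 4 | 1.47 | 0.357 | 1.16 |
| 5 | 2.46 | 0.259 | 1.06 |

## VII. Conclusions and Future Directions

We derived joint scaling laws in data and capacity for a 1-skill learner that learns its targets on demand. In the Poisson language with $c>e$, the data requirement approaches the emergence threshold exponentially fast in the capacity $M$. Over all the languages of Section II, the best approach to the limit of one text per skill is of order $M^{-2}$, and it requires multiple classes of skills. The following questions remain open.

(i) *The constant.* Theorem 6 leaves it between 9 and $27/2$. We conjecture that $27/2$ is correct.

(ii) *Stronger learners.* Our proofs concern the 1-skill learner. It would be useful to extend them to the Poisson learners of [4].

(iii) *The cost of relearning.* We do not limit the number of readings. Limiting it would give a tradeoff among data, capacity and training time.

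(iv) *Short cycles.* Lemma 2 uses tree-like neighborhoods. We do not know whether languages with many short cycles can beat the inverse-square law.
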